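# Making the Cut: When Incomplete Grids Break the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Incomplete grids, made of low-dimensional cuts through one reference point, allow very fast Gaussian process regression in high dimension $D$. We determine when exact data on such a grid suffice to predict a function away from the cuts. Suppose that interactions of order $s$ carry variance at most $w_s$, where $w$ decays regularly. If $\sum_s s^{-3/2}\log(1/w_s)=\infty$, a cut level independent of $D$ achieves any prescribed accuracy, so polynomially many points suffice. Otherwise every downward closed grid, even an adaptive one, needs $2^{\Omega(\sqrt D)}$ points to reach a small fixed error, and $2^{O(\sqrt D)}$ points are enough. This dichotomy rests on a two-sided law that converts cut level into recoverable interaction order. The optimal predictor is a resummation of the $n$-mode expansion. For $w_s=\rho^s$ and large $D$, its squared error at cut level $\alpha$ is of order $(2\rho-\rho^2)^\alpha$ for every $\rho<1$, whereas the usual expansion diverges exponentially once $\rho>1/5$.

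## 1 INTRODUCTION

A function of many variables is often sampled by fixing a reference point and displacing a few coordinates at a time. The $n$-mode expansion of potential energy surfaces [1] and the cut form of high-dimensional model representation [2] are built on such samples. If at most $\alpha$ of the $D$ coordinates are displaced, the number of points grows like $D^\alpha$. Højlund, Lykke-Møller, Moss and Christiansen [3] recently showed that an additive kernel matrix on this *incomplete grid* can be applied to a vector in linear time. Their method, CUTS-GPR, runs Gaussian process regression (GPR) in hundreds of dimensions.

The count $D^\alpha$ is polynomial only if $\alpha$ need not grow with $D$. The usual justification is that the target is close to a sum of low-order interactions. If it is exactly such a sum, the cuts determine it. If it is only close, the neglected interactions contaminate every cut, and there are many cuts. The large experiments in [3] do not measure this effect, because their test points lie on the training cuts.

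We ask which functions can be predicted *away* from the cuts, by any method at all. Let $w_s$ bound the variance carried by interactions of order $s$. The answer depends on whether
$$\sum_{s\ge1}\frac{\log(1/w_s)}{s^{3/2}}=\infty. \tag{1}$$
For example, $w_s=e^{-\sqrt s}$ allows polynomially large grids, while $w_s=e^{-s^{0.49}}$ forces grids of size $2^{\Theta(\sqrt D)}$. We prove the following.

1. For regular $w$, grids of polynomial size reach every fixed accuracy if and only if (1) holds. Otherwise the optimal size is $2^{\Theta(\sqrt D)}$. The lower bound covers all downward closed grids, including dimension-adaptive sparse grids (Theorem 5.2).
2. Cut level $\alpha$ is worth an explicit interaction order $H^2$, up to constant factors, for all $\alpha$ and $D$ (Theorem 4.2).
3. With no decay assumption, matching the best model of order $\omega$ takes $2^{\Theta(\sqrt{\omega D})}$ points once $\omega$ exceeds an absolute constant. The grid that achieves this is built from walks on an expander graph (Theorem 5.1).
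4. For continuous inputs we find the minimax error exactly, and a linear-time predictor that attains it (Theorem 3.2). For geometric decay the answer has a closed form (Theorem 4.4).

### 1.1 Related Work

The closest earlier work compares the truncated $n$-mode expansion with the truncated ANOVA decomposition [4–6]. Rahman [6] computed its expected error for a random reference point and showed that it is at least $2^{\alpha+1}$ times the ANOVA error. Lemma 3.1 extends that computation to other ways of combining the cuts. Norm equivalences between anchored and ANOVA spaces [7, 8] and algorithms with few active variables [9, 10] have been studied for weighted smoothness classes. Foucart and Shao [11] study optimal recovery of tensors that are close to having few ANOVA terms. We know of no earlier necessary and sufficient condition for a dimension-free cut level when only the variance per order is constrained.

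Our tools have several sources. Condition (1) is the classical logarithmic integral of weighted polynomial approximation [12]. Our filters use the chain of Taylor steps from Bang's proof of the Denjoy–Carleman theorem [13]; see also Koehler and Wu [14]. The scale $\sqrt D$ is familiar from approximate inclusion–exclusion [15, 16], and Lemma C.1 is in the spirit of Coppersmith and Rivlin [17]. The expander grid borrows from quantum walk search [18, 19]. Euler summation, which appears in Theorem 4.4, is used heuristically in linked-cluster expansions [20].

## 2 BACKGROUND

### 2.1 Interaction Orders

Let $\mu=\mu_1\times\dots\times\mu_D$ be a probability measure on $\mathcal X^{(1)}\times\dots\times\mathcal X^{(D)}$. It describes where predictions are wanted, and all norms are in $L^2(\mu)$. Functions are bounded and measurable, and are evaluated without noise. Our upper bounds hold for every $\mu$. The lower bounds concern two cases:

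- the *continuous case*, where every $\mu_i$ is atomless;
- the *discrete case*, where every $\mathcal X^{(i)}$ has $n\ge2$ points and $\mu_i$ is uniform.

Let $E_i$ average over $x_i$. The ANOVA components
$$f_S=\prod_{i\in S}(I-E_i)\prod_{i\notin S}E_i\,f,\qquad S\subseteq[D],$$
are orthogonal and sum to $f$. The best approximation of order $\omega$ leaves the residual $f_{>\omega}=\sum_{|S|>\omega}f_S$.

A *profile* is a positive summable sequence $w=(w_s)_{s\ge1}$. We put
$$\mathcal F_D(w)=\Big\{f:\sum_{|S|=s}\|f_S\|^2\le w_s\ \text{ for }1\le s\le D\Big\},\qquad \tau(x)=\sum_{x<s\le D}w_s .$$
Thus $\tau(\omega)$ is the worst squared error of the best model of order $\omega$.

### 2.2 Incomplete Grids

Given a reference point $a$, the *cut* along $V\subseteq[D]$ is the function $x_V\mapsto f(x_V,a_{-V})$. Its level is $|V|$. Following [3], a family $\mathcal M$ of sets $V$ is called a mode combination range (MCR). All our MCRs are closed under taking subsets. The *simple* MCR contains all $V$ with $|V|\le\alpha$.

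**Definition 2.1.** A *level-$\alpha$ method* chooses $a$, possibly at random, observes all cuts of level at most $\alpha$ in full, and returns $\hat f$ by any measurable, possibly randomized, rule. The minimax error is
$$\mathcal E_{D,\alpha}(w)=\inf_{\text{methods}}\ \sup_{f\in\mathcal F_D(w)}\mathbb E\|\hat f-f\|^2 .$$

The chopped Kronecker products used in [3] extend to all *downward closed* grids. These are the grids whose set of multi-indices is closed under decreasing any entry, where index $0$ labels the reference point.

**Definition 2.2.** A *downward closed method with $N$ points* first evaluates $f$ at its reference point. It then chooses further points adaptively and possibly at random. The final set must have at most $N$ points and be downward closed.

Dimension-adaptive sparse grids [21] are an example. A downward closed set that contains a point with $k$ displaced coordinates has at least $2^k$ elements. Hence
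$$\text{a downward closed method with $N$ points is a level-}\lfloor\log_2N\rfloor\text{ method.} \tag{2}$$

### 2.3 The $n$-Mode Expansion

The sum $f^{(k)}$ of all $k$-mode terms is defined by
$$\sum_k t^kf^{(k)}(x)=\sum_{T\subseteq[D]}t^{|T|}(1-t)^{D-|T|}f(x_T,a_{-T}). \tag{3}$$
The *plain expansion* $\sum_{k\le\alpha}f^{(k)}$ is the only function of order at most $\alpha$ that agrees with $f$ on all cuts of level $\alpha$. In the discrete case it therefore equals every noise-free GP interpolant whose kernel has order $\alpha$, whatever the base kernels.

## 3 RESUMMING THE CUTS

For $V\in\mathcal M$, center the cut in each of its variables:
$$g_V(x_V)=\prod_{i\in V}(I-E_i)\,f(x_V,a_{-V}).$$
Given real coefficients $c_{T,V}$, define the *resummed predictor* and its *filter* by
$$\hat f(x)=\sum_{V\in\mathcal M}\sum_{T\subseteq V}c_{T,V}\,g_V(x_T,a_{V\setminus T}),\qquad p_T(S)=\sum_{\substack{V\in\mathcal M\\T\subseteq V\subseteq S}}c_{T,V}. \tag{4}$$
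With $n$ points per mode, centering a cut and adding it to its faces costs $O(\alpha(n+1)^{|V|})$. The grid has $\widehat N=\sum_V(n-1)^{|V|}$ points. So all terms of $\hat f$ are tabulated in $O(\widehat N)$ time for fixed $\alpha$.

**Lemma 3.1 (Error identity).** *If $a\sim\mu$, then for every $f$*
$$\mathbb E\|\hat f-f\|^2=\sum_S\|f_S\|^2\sum_{T\subseteq S}\big(p_T(S)-\delta_{TS}\big)^2. \tag{5}$$

*Proof.* The operator $I-E_i$ fixes $f_S$ if $i\in S$ and annihilates it otherwise. Hence $g_V(x_V)=\sum_{S\supseteq V}f_S(x_V,a_{S\setminus V})$, and
$$\hat f(x)-f(x)=\sum_S\sum_{T\subseteq S}\big(p_T(S)-\delta_{TS}\big)f_S(x_T,a_{S\setminus T}). \tag{6}$$
Distinct terms depend on distinct subsets of the $2D$ independent variables $(x,a)$. Each term has mean zero in each of its variables, so the terms are orthogonal. ∎

On the simple MCR, let $c_{T,V}=c_{j,k}$ depend only on $j=|T|$ and $k=|V\setminus T|$. With $r=|S\setminus T|$, the filter is $p_j(r)=\sum_{k\le\alpha-j}c_{j,k}\binom rk$. This is an arbitrary polynomial of degree at most $\alpha-j$. We are led to the one-dimensional least squares problems
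$$e_j(d)=\min_{\deg p\le d}\Big\{w_j\big(1-p(0)\big)^2+\sum_{r=1}^{D-j}\binom{j+r}{j}w_{j+r}\,p(r)^2\Big\}. \tag{7}$$
For $d<0$ only $p=0$ is allowed, so $e_j(d)=w_j$. For $j=0$ the first term is replaced by the constraint $p(0)=1$.

**Theorem 3.2 (Minimax error).** *For every profile and every $\mu$, a resummed predictor achieves*
$$\mathcal E_{D,\alpha}(w)\le\sum_{j=0}^De_j(\alpha-j). \tag{8}$$
*In the continuous case equality holds. In the discrete case $\mathcal E_{D,\alpha}(w)\ge\frac1{10}\sum_je_j(\alpha)$.*

*Proof.* Insert the minimizers of (7) into (5) to get (8). The lower bounds are proved in Appendix A. ∎

In the continuous case, therefore, no nonlinear rule and no other choice of reference point improves on (4). For a GP, the bound also holds at a fixed reference point.

**Corollary 3.3 (Posterior variance).** *Let each $\mathcal X^{(i)}$ be finite. Let $f$ be a zero-mean GP with kernel $\sum_Sv_S\prod_{i\in S}k_i$, where $\sum_{|S|=s}v_S\le w_s$ for $s\ge1$. Assume $\int k_i(x,\cdot)\,d\mu_i=0$ and $\int k_i(x,x)\,d\mu_i=1$. Choose $a$ with $k_i(a_i,a_i)\le1$ for all $i$, which is always possible. Given the cuts of level $\alpha$, the $\mu$-average of the posterior variance is at most the right side of (8).*

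*Proof.* In (6), terms with different $S$ are independent. Terms with the same $S$ and different $T$ are orthogonal in $x$. The expected squared norm of $f_S(x_T,a_{S\setminus T})$ is $v_S\prod_{i\in S\setminus T}k_i(a_i,a_i)\le v_S$. So the resummed predictor satisfies the bound, and the posterior mean does at least as well. ∎

## 4 CUT LEVEL VERSUS INTERACTION ORDER

### 4.1 The General Law

**Definition 4.1.** A profile is *regular* if
$$w_s=w_1\exp\Big(-\int_1^s\kappa(t)\,\frac{dt}t\Big),$$
where $\kappa$ is nondecreasing and $0\le\kappa(t)\le At$ for some $A\ge1$. We then put
$$t_k^\infty=\inf\{t\ge1:\kappa(t)\ge k\},\qquad t_k=\min(D,t_k^\infty),\qquad H=\sum_{k=1}^\alpha t_k^{-1/2}.$$

Regularity says that $w$ is concave on a log–log plot and decays at most geometrically. Faster decay only shrinks the class. The number $t_k^\infty$, which may be infinite, is the order at which the decay becomes as steep as $s^{-k}$.

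**Theorem 4.2 (Recoverable order).** *For every regular profile there are $c,C>0$ such that, for all $1\le\alpha\le D$,*
$$\tfrac14\,\tau(CH^2)\ \le\ \mathcal E_{D,\alpha}(w)\ \le\ 2\,\tau(cH^2).$$
*The upper bound holds for every $\mu$, and the lower bound holds in the continuous case.*

*Proof.* See Appendices B and C. ∎

**Example 4.3.** Evaluating $H$ gives the following orders, up to constants that depend on the profile.

| Profile $w_s$ | Recoverable order $H^2$ |
|---|---|
| $\rho^s$ | $\alpha$ |
| $e^{-s^\beta}$, $\ \frac12<\beta<1$ | $\alpha^{2-1/\beta}+\alpha^2/D$ |
| $e^{-\sqrt s}$ | $\log^2(1+\alpha)+\alpha^2/D$ |
| $e^{-s^\beta}$ with $0<\beta<\frac12$, or $s^{-\beta}$ with $\beta>1$ | $1+\alpha^2/D$ |

In the last row, the recoverable order stays bounded until the cut level passes $\sqrt D$.

### 4.2 Geometric Decay

**Theorem 4.4.** *Let $w_s=\rho^s$ with $0<\rho<1$.*

*(i) For every $D$,*
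$$\mathcal E_{D,\alpha}(w)\le\frac{(2\rho-\rho^2)^{\alpha+1}}{1-\rho}+\frac{\rho^{2\alpha+2}}{1-\rho^{\alpha+1}}. \tag{9}$$
*In the continuous case the right side is the limit as $D\to\infty$.*

*(ii) If $f\in\mathcal F_D(w)$, $|f_\emptyset|\le1$ and $a\sim\mu$, then the Euler mean*
$$\hat f=\sum_{k=0}^\alpha\Pr\big[\mathrm{Bin}(\alpha+1,1-\rho)>k\big]\,f^{(k)}$$
*has expected squared error at most the first term of (9).*

*(iii) In the continuous and discrete cases, with $a\sim\mu$ and $D>2\alpha\ge2$, the plain expansion has worst-case expected squared error at least $c_\rho\,\alpha^{-3/2}(5\rho)^{5\alpha/3}$, where $c_\rho>0$.*

*Proof.* See Appendix E. ∎

For a concrete comparison, take $\rho=\frac12$, $\alpha=3$ and $D\to\infty$, so that the total variance is at most $1$. Equation (5) gives a worst-case error of $148.25$ for the plain expansion. From the same data, (9) gives $0.64$.

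In a four-dimensional example, [3] observed no gain from a kernel of higher order than the grid. That observation does not extend to all priors. Take the prior of Corollary 3.3 with order variances $\rho^s$, $\rho>\frac15$, and $k_i(a_i,a_i)=1$. The proof of the corollary then gives (5) with $v_S$ in place of $\|f_S\|^2$. So for large $D$ the error of the order-$\alpha$ interpolant grows exponentially in $\alpha$, while that of the full posterior mean decays exponentially.

## 5 THE SIZE OF THE GRID

We first drop all assumptions on $f$.

**Theorem 5.1 (Matching the best low-order model).** *There are absolute constants $c,C,\omega_0>0$ with the following properties.*

*(i) For $1\le\omega\le D$ there is an MCR with at most $2^{C\sqrt{\omega D}}$ cuts, each of level at most $C\sqrt{\omega D}$, on which a resummed predictor satisfies*
$$\mathbb E\|\hat f-f\|^2\le(1+2^{-\omega})\,\|f_{>\omega}\|^2\qquad\text{for every }f.$$

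*(ii) In the discrete case with $\omega_0\le\omega\le D$, a downward closed method that satisfies $\mathbb E\|\hat f-f\|^2\le2\|f_{>\omega}\|^2$ for every $f$ needs at least $2^{c\sqrt{\omega D}}$ points.*

*Proof.* See Appendix D. ∎

For fixed $\omega$, the simple MCR of the same level has $2^{\Theta(\sqrt D\log D)}$ cuts. The expander construction removes the logarithm.

We can now state the main result. In the discrete case, let $N_D(\varepsilon)$ be the least number of points with which a downward closed method achieves $\mathbb E\|\hat f-f\|^2\le\varepsilon$ on all of $\mathcal F_D(w)$.

**Theorem 5.2 (Dichotomy).** *Fix $n\ge2$ and a regular profile $w$.*

*(i) If (1) holds, then for every $\varepsilon>0$ some cut level $\alpha$, independent of $D$ and $n$, achieves error $\varepsilon$. In particular $N_D(\varepsilon)=O(D^\alpha)$.*

*(ii) If (1) fails, there is $\varepsilon_0>0$ such that $N_D(\varepsilon)=2^{\Theta(\sqrt D)}$ for every fixed $0<\varepsilon<\varepsilon_0$.*

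*Proof.* Let $H_\infty(\alpha)=\sum_{k\le\alpha}(t_k^\infty)^{-1/2}$, so that $H_\infty(\alpha)\le H\le H_\infty(\alpha)+\alpha/\sqrt D$. Extend $w_s$ to real $s$ by Definition 4.1. Fubini's theorem gives
$$H_\infty(\infty)=\frac12\int_1^\infty\frac{\lfloor\kappa(t)\rfloor}{t^{3/2}}\,dt,\qquad\int_1^\infty\frac{\log(w_1/w_s)}{s^{3/2}}\,ds=2\int_1^\infty\frac{\kappa(t)}{t^{3/2}}\,dt .$$
Since $w$ is monotone, (1) is equivalent to $H_\infty(\infty)=\infty$.

(i) The error is zero if $\alpha\ge D$. Otherwise Theorem 4.2 bounds it by $2\sum_{s>cH_\infty(\alpha)^2}w_s$. This does not depend on $D$ or $n$, and it tends to zero as $\alpha\to\infty$.

(ii) By (2), a method with at most $2^{\sqrt D}$ points has level $\alpha=\lfloor\sqrt D\rfloor$. For this level, $H\le H_\infty(\infty)+1$. Fix an integer $j\ge C(H_\infty(\infty)+1)^2$, with $C$ from Proposition C.2. For large $D$ we have $j\le\alpha$, so that proposition gives $e_j(\alpha)\ge w_j/4$. By Theorem 3.2 the error is at least $\varepsilon_0=w_j/40$.

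For the upper bound, choose $\omega\ge1$ with $2\sum_{s>\omega}w_s\le\varepsilon$ and apply Theorem 5.1(i). The resulting grid is downward closed and has at most $(2n)^{C\sqrt{\omega D}}$ points. ∎

The barrier in (ii) comes from the grid. With independent random points, estimating all coefficients of order at most $\omega$ takes polynomially many samples for every profile [22].

## 6 CONCLUSIONS, LIMITATIONS AND EXTENSIONS

Closeness to a low-order model does not by itself justify an incomplete grid. Among regular profiles, the exact requirement is (1). When it holds, the cuts may still need to be resummed, because interpolation can diverge. When it fails, no downward closed grid of polynomial size is adequate.

The results have four limitations.

- The data are exact. The lower bounds persist under noise, but the upper bounds would need a stability analysis.
- The worst-case upper bounds average over a random reference point. A fixed reference point is covered only in the Bayesian sense of Corollary 3.3.
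- The filter is tuned to a known envelope $w$, except in Theorem 5.1.
- The constants in Theorem 4.2 are far from optimized. Numerical values should be taken from (7).

Natural extensions are to estimate the envelope from the cuts and to treat profiles that weight the modes unequally.

# Supplementary Materials

## A The lower bounds in Theorem 3.2

Partition each $\mathcal X^{(i)}$ into $n$ cells of equal measure, and put $\ell=n-1$. In the continuous case $n$ is arbitrary. We work with functions that are constant on products of cells. The component $f_S$ then ranges over a space of dimension $m=\ell^{|S|}$.

### A.1 The prior

Let $v_S=w_{|S|}/\binom D{|S|}$ and $b\ge2$. For $S\neq\emptyset$, draw the $f_S$ independently with densities proportional to $(1-\|f_S\|^2/v_S)_+^b$. Then $f\in\mathcal F_D(w)$ always.

The variable $\xi=\|f_S\|^2/v_S$ has the law $\mathrm{Beta}(m/2,b+1)$. So the Fisher information for shifts of $f_S$ in any unit direction is
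$$I_S=\frac{4b^2}{mv_S}\,\mathbb E\frac{\xi}{(1-\xi)^2}=\frac{b(m+2b)}{(b-1)v_S}\le\Lambda\,\frac{\ell^{|S|}}{v_S},\qquad\Lambda=\frac b{b-1}\Big(1+\frac{2b}\ell\Big).$$

Fix $w_0>0$. Draw $f_\emptyset$ from a density of the same shape, wide enough that $I_\emptyset\le\Lambda/w_0$. For now, define $e_0$ by the unconstrained formula (7) with this $w_0$. The joint density $\pi$ is continuously differentiable and compactly supported.

Consider a method with finite risk, and condition on $a$ and on its internal randomness. Suppose that $z$ vanishes on all observed cuts. Then $\hat f$ is constant along each line $f+\mathbb Rz$. For any $\phi$, integration by parts along these lines gives
$$\mathbb E\big[\langle\hat f-f,\phi\rangle\,\partial_z\log\pi(f)\big]=\langle z,\phi\rangle .$$
As in the van Trees inequality [23], Cauchy–Schwarz yields
$$\mathbb E\langle\hat f-f,\phi\rangle^2\ge\frac{\langle z,\phi\rangle^2}{\sum_SI_S\|z_S\|^2}. \tag{A1}$$

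### A.2 Functions that vanish on the cuts

Let $\psi_i$ equal $\sqrt\ell$ on the cell of $a_i$ and $-1/\sqrt\ell$ elsewhere. Complete it to an orthonormal basis of the mean-zero functions of $x_i$. The other $\ell-1$ basis functions vanish on the cell of $a_i$.

Taking products gives an orthonormal basis of functions $\phi=\chi_T\psi_R$ with $T\cap R=\emptyset$. Here $\psi_R=\prod_{i\in R}\psi_i$, and $\chi_T$ is a product of the other basis functions over $i\in T$.

Fix such a $\phi$. Put $j=|T|+|R|$, $d=\alpha-|T|$ and $\nu_r=\binom{j+r}jw_{j+r}$. Let $p$ attain $e_j(d)$, which we may assume positive, and set $y_r=\nu_r(\delta_{r0}-p(r))$ for $0\le r\le D-j$. By the normal equations, $y$ annihilates all polynomials of degree at most $d$, and
$$y_0=\sum_ry_r^2/\nu_r=e_j(d).$$
Define
$$z=\phi\sum_{U\subseteq[D]\setminus(T\cup R)}\frac{y_{|U|}}{\binom{D-j}{|U|}}\,\ell^{-|U|/2}\psi_U .$$

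Take a point on an observed cut where $\phi\ne0$. All coordinates in $T$ are displaced there. So the set $K$ of coordinates outside $T\cup R$ that lie outside their reference cells has $|K|\le d$. At this point,
$$\ell^{-|U|/2}\psi_U=\prod_{i\in K}\big(1-(1+1/\ell)\mathbf 1_{i\in U}\big).$$
The average of this product over $|U|=r$ is a polynomial in $r$ of degree at most $|K|$, and $y$ annihilates it. Hence $z$ vanishes on all observed cuts.

We have $\langle z,\phi\rangle=y_0$. Using $\binom D{j+r}\binom{j+r}j=\binom Dj\binom{D-j}r$, we also get
$$\sum_SI_S\|z_S\|^2\le\Lambda\,\ell^j\binom Dj\sum_r\frac{y_r^2}{\nu_r}.$$
By (A1), the coefficient of $\phi$ contributes at least $e_j(\alpha-|T|)\big/\big(\Lambda\ell^j\binom Dj\big)$ to the expected squared error.

### A.3 Summation

There are $\ell^j\binom Dj$ basis functions of order $j$, and $e_j(\alpha-|T|)\ge e_j(\alpha)$. With $b=2$ we have $\Lambda\le10$. This gives the bound $\frac1{10}\sum_je_j(\alpha)$.

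Counting only the basis functions with $R=\emptyset$ gives the bound $\Lambda^{-1}\sum_j(1-1/\ell)^je_j(\alpha-j)$. In the continuous case, take $b=\sqrt\ell$ and let $\ell\to\infty$, so that $\Lambda\to1$.

Finally let $w_0\to\infty$. The minimizer for $j=0$ has $p(0)\to1$, and $p/p(0)$ satisfies the constraint. So the unconstrained value of $e_0$ tends to the constrained one. ∎

## B The upper bound in Theorem 4.2

**Lemma B.1.** *Let $\omega\ge1$ be an integer and let $W$ be nondecreasing. Suppose that a set function $q$ satisfies*
$$q(\emptyset)=1,\qquad q(R)^2\le\Big(\frac\omega{4e|R|}\Big)^{5\omega}W(|R|)\quad(R\ne\emptyset). \tag{B1}$$
*Put $p_T(S)=q(S\setminus T)\prod_{l=1}^\omega(1-|S\setminus T|/l)$ for $|T|\le\omega$, and $p_T=0$ otherwise. Let $s=|S|$. Then the inner sum in (5) is zero for $s\le\omega$, and at most $1+2^{-\omega}(\omega/s)^2W(s)$ for $s>\omega$.*

*Proof.* Let $|T|\le\omega$ and $r=|S\setminus T|$. The filter equals $1$ at $r=0$ and vanishes for $1\le r\le\omega$. This settles the case $s\le\omega$.

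For $s>\omega$, the term $T=S$ contributes $1$. Every other nonzero term has $r>\omega\ge|T|$, so $r\ge s/2$. The product over $l$ has modulus $\binom{r-1}\omega\le(es/\omega)^\omega$, and there are at most $(es/\omega)^\omega$ sets $T$. These terms therefore sum to at most
$$\Big(\frac{es}\omega\Big)^{3\omega}\Big(\frac\omega{2es}\Big)^{5\omega}W(s)\le2^{-\omega}\Big(\frac\omega s\Big)^2W(s).\qquad∎$$

**Lemma B.2.** *Let $(\theta_k)_{k\in G}$ be a finite nonempty family of positive numbers, and let $h=\sum_k\theta_k^{-1/2}$. There is a real polynomial $q_G$ of degree at most $|G|/2$ with $q_G(0)=1$ and*
$$q_G(r)^2\le\frac{16e^{10}}{h^2r}\prod_{k\in G}\max(1,r/\theta_k)\qquad(r>0).$$

*Proof.* Round each $\sqrt{\theta_k}$ up to a power of two, and let $d_l$ of them be rounded to $2^l$. For each $l$ with $d_l\ge1$, put
$$\delta_l=\frac{d_l}{2e\,2^l},\qquad F_l(y)=\sum_{m=0}^{d_l}\frac{(\mathrm i\delta_ly)^m}{m!}.$$
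Let $y>0$ and $x=y/2^l$. The terms with $m<d_l$ sum to within $(\delta_ly)^{d_l}/d_l!$ of $e^{\mathrm i\delta_ly}$. Since $d!\ge(d/e)^d$,
$$|F_l(y)|\le1+\frac{2(\delta_ly)^{d_l}}{d_l!}\le1+x^{d_l}\le\max(1,x)^{d_l}\big(1+\min(x,1/x)\big).$$
The numbers $\min(x,1/x)$ sum to at most $4$ over $l$. Thus $F=\prod_lF_l$ satisfies
$$|F(y)|^2\le e^8\prod_{k\in G}\max(1,y^2/\theta_k).$$

The polynomial $F$ has degree $|G|$. Its imaginary part is odd in $y$, with slope $\delta=\sum_l\delta_l\ge h/(4e)$ at zero. Define $q_G(y^2)=\operatorname{Im}F(y)/(\delta y)$. ∎

*Proof of the upper bound.* Let $C_0=10005$, $c=(C_0+3A)^{-2}$ and $\omega=\lfloor cH^2\rfloor$. If $\omega=0$, the predictor $f(a)$ has error at most $2\tau(0)$, as required. Assume $\omega\ge1$, and put $\theta_k=\max(t_k,\omega+1)$.

Since $\kappa(t)\le At$ and $k\le D$, we have $t_k\ge k/A$. So the indices with $t_k<\omega+1$ contribute at most $2A\sqrt{\omega+1}\le3A\sqrt\omega$ to $H$. Hence
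$$\sum_{k\le\alpha}\theta_k^{-1/2}\ge C_0\sqrt\omega .$$
Each term of this sum is at most $\omega^{-1/2}$, so $\alpha\ge C_0\omega$. For the same reason, we can greedily form $5\omega$ disjoint groups $G$ whose sums lie between $2000/\sqrt\omega$ and $2001/\sqrt\omega$.

Let $q(R)=\prod_Gq_G(|R|)$. Since $16e^{10}/2000^2\le1/(4e)$, condition (B1) holds with $W(s)=\prod_{k\le\alpha}\max(1,s/\theta_k)$. The filter of Lemma B.1 has degree at most $\alpha/2+\omega\le\alpha-\omega$. It is therefore available on the simple MCR.

If $t_k<t\le D$, then $\kappa(t)\ge k$. So for $\omega<s\le D$,
$$\log W(s)=\int_{\omega+1}^s\#\{k\le\alpha:t_k<t\}\,\frac{dt}t\le\int_{\omega+1}^s\kappa(t)\,\frac{dt}t=\log\frac{w_{\omega+1}}{w_s}.$$
By (5) and Lemma B.1, the error is zero if $\omega\ge D$. Otherwise it is at most
$$\tau(\omega)+2^{-\omega}w_{\omega+1}\sum_{s>\omega}(\omega/s)^2\le2\tau(\omega)=2\tau(cH^2).\qquad∎$$

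## C The lower bound in Theorem 4.2

**Lemma C.1.** *Let $j\ge56$ be an integer. Let $\theta_1,\dots,\theta_m\ge256j$ satisfy $\sum_k\theta_k^{-1/2}\le\sqrt j/2000$. Suppose that a real polynomial $p$ of degree at most $m$ satisfies*
$$|p(r)|\le2^{-j/4}\prod_k(1+r/\theta_k)\qquad\text{for all integers }r\ge j .$$
*Then $|p(0)|\le\frac12$.*

*Proof.* Put $u_k=\sqrt{\theta_k/j}\ge16$, so that $\sum_k1/u_k\le j/2000$. Let $J=\lceil j/40\rceil$ and
$$Q(y)=\frac{p(jy^2)}{\prod_k(1+y^2/u_k^2)},\qquad M=\sup_{y\in\mathbb R}|Q(y)|<\infty .$$

The function $Q(z)\prod_k\frac{z-\mathrm iu_k}{z+\mathrm iu_k}$ is bounded and analytic in the upper half-plane, so its modulus there is at most $M$. Using symmetry for the lower half-plane, we find for $|\operatorname{Im}z|\le8$ that
$$|Q(z)|\le M\prod_k\frac{u_k+8}{u_k-8}\le M\exp\Big(32\sum_k\frac1{u_k}\Big)\le2^JM .$$
Cauchy's estimate gives $|Q^{(J)}|/J!\le4^{-J}M$ on $\mathbb R$.

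The set $Y=\{\sqrt{r/j}:r=j,j+1,\dots\}$ starts at $1$ and has gaps of at most $1/(2j)$. On it, $|Q|\le2^{-j/4}$. Given $y\ge0$, choose nodes
$$y_l\in Y\cap\Big[y+1+\frac lJ,\ y+1+\frac{l+1/2}J\Big],\qquad 0\le l<J .$$
Then $|y-y_l|\le2$ and $|y_l-y_{l'}|\ge|l-l'|/(2J)$. So the moduli of the Lagrange coefficients at $y$ sum to at most
$$\frac{(8J)^{J-1}}{(J-1)!}\le(8e)^J\le2^{5+j/8}.$$

Lagrange interpolation with remainder now gives
$$|Q(y)|\le2^{5-j/8}+2^J4^{-J}M\le\tfrac14+\tfrac12M .$$
Since $Q$ is even, $M\le\frac12$. Finally, $Q(0)=p(0)$. ∎

**Proposition C.2.** *For every regular profile there is $C\ge1$ such that $e_j(\alpha)\ge w_j/4$ whenever $CH^2\le j\le\alpha\le D$.*

*Proof.* Summability implies $t_1^\infty<\infty$. Take
$$C=\max\{56\,t_1^\infty,\ (736\cdot2000)^2\}.$$
Then $j\ge56$, because $H^2\ge1/t_1^\infty$. Also $H\ge\alpha/\sqrt{t_\alpha}$, so $t_\alpha\ge C\alpha$.

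Suppose that some $p$ of degree at most $\alpha$ makes the objective in (7) smaller than $w_j/4$. Then $p(0)>\frac12$, and
$$p(r)^2\le\frac{w_j}{\binom{j+r}jw_{j+r}}\qquad(1\le r\le D-j). \tag{C1}$$
We will show that $p$ satisfies the hypothesis of Lemma C.1.

*The range $j\le r\le t_\alpha/2$.* Put $t_k'=\max(t_k,j)\le t_\alpha$. For $t<t_\alpha$ we have $\kappa(t)<\alpha$, and so $\kappa(t)\le1+\#\{k\le\alpha:t_k\le t\}$. Integrating from $j$ to $s=j+r\le t_\alpha$ gives
$$\frac{w_j}{w_s}\le\frac sj\prod_{k\le\alpha}\max(1,s/t_k').$$
Now use $\binom sj\ge(s/j)^j$ and $2j\le s\le2r$ in (C1). With $\Pi(r)=\prod_k(1+2r/t_k')$, we obtain $p(r)^2\le2^{1-j}\Pi(r)$. Hence $|p(r)|\le2^{-j/4}\Pi(r)$.

*The range $r>t_\alpha/2$.* Since $t_\alpha\ge16\alpha$, the interval $[t_\alpha/4,t_\alpha/2]$ contains $\alpha+1$ equally spaced integers with spacing $g=\lceil t_\alpha/(8\alpha)\rceil$. They lie in the first range. Interpolate $p$ at these nodes. The moduli of the Lagrange coefficients at $r$ sum to at most
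$$\frac{(2r/g)^\alpha}{\alpha!}\le\Big(\frac{44r}{t_\alpha}\Big)^\alpha .$$

*Conclusion.* Since $\Pi$ is increasing, for all integers $r\ge j$ we have
$$|p(r)|\le2^{-j/4}\prod_{k\le\alpha}\Big(1+\frac{2r}{t_k'}\Big)\Big(1+\frac{44r}{t_k'}\Big)\le2^{-j/4}\prod_{k\le\alpha}\Big(1+\frac r{256t_k'}\Big)^{46\cdot256}.$$
The second step is Bernoulli's inequality. Apply Lemma C.1 to the numbers $256t_k'$, each repeated $46\cdot256$ times. Their inverse square roots sum to at most $736H\le\sqrt j/2000$. Hence $|p(0)|\le\frac12$, a contradiction. ∎

For $CH^2\le j\le\alpha$ we now have $e_j(\alpha-j)\ge e_j(\alpha)\ge w_j/4$. For $j>\alpha$ we have $e_j(\alpha-j)=w_j$. Summing over $j$ in Theorem 3.2 proves the lower bound in Theorem 4.2. ∎

## D Proof of Theorem 5.1

### D.1 The expander grid

Bounded-degree expanders exist on every sufficiently large number of vertices [24]. Take their lazy random walks, and use complete graphs for the remaining values of $D$. This gives absolute constants $\Delta,\gamma>0$ and, for every $D$, a symmetric stochastic $D\times D$ matrix $\mathbf P$ with at most $\Delta$ nonzero entries per row such that
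$$0\preceq\mathbf P\preceq(1-\gamma)\mathbf I+\gamma\,\mathbf u\mathbf u^{\mathsf T},\qquad\mathbf u=D^{-1/2}(1,\dots,1)^{\mathsf T}.$$
Let $d=\lceil\sqrt{4eD/(\gamma\omega)}\,\rceil$. A *walk* is a sequence of $d$ modes in which consecutive modes $i,i'$ have $P_{ii'}\ne0$. Let $\mathcal M$ consist of all subsets of unions of $7\omega$ walks.

Each such union has at most $7\omega d=O(\sqrt{\omega D})$ modes. Choose first the multiset of starting points, then the steps, then the subset. This shows that
$$|\mathcal M|\le\binom{D+7\omega}{7\omega}(2\Delta)^{7\omega d}=2^{O(\sqrt{\omega D})}.$$

For $R\subseteq[D]$, let $\mathbf Z=\operatorname{diag}(1-\mathbf 1_{i\in R})$ and $\mathbf B=\mathbf Z\mathbf P\mathbf Z$. Since $\|\mathbf Z\mathbf u\|^2=1-|R|/D$, the spectrum of $\mathbf B$ lies in $[0,1-\gamma|R|/D]$.

The Chebyshev polynomial of the second kind satisfies $U_{d-1}(1)=d$ and $U_{d-1}(x)^2\le1/(1-x)$ on $[0,1)$. So $b(R)=\mathbf u^{\mathsf T}U_{d-1}(\mathbf B)\mathbf u/d$ satisfies
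$$b(\emptyset)=1,\qquad b(R)^2\le\frac D{\gamma d^2|R|}\le\frac\omega{4e|R|}.$$
Thus $q=b^{5\omega}$ satisfies (B1) with $W=1$.

It remains to realize the filter of Lemma B.1 on $\mathcal M$. Expanding the powers of $\mathbf B$ writes $b$ as a polynomial in the indicators $\mathbf 1_{i\in R}$, with each monomial supported on a single walk. Hence, for $|T|\le\omega$ and $R$ disjoint from $T$, we can write
$$p_T(T\cup R)=\sum_{U\subseteq R}c_{T,T\cup U},$$
where every $U$ with a nonzero coefficient is covered by $5\omega$ walks and $\omega$ further modes. Then $T\cup U\in\mathcal M$, as (4) requires. Lemmas 3.1 and B.1 prove (i). ∎

### D.2 The matching lower bound

Take $w_s=s^{-2}$, which is regular with $\kappa\equiv2$. Then $H\le2+\alpha/\sqrt D$, and the assumed method has error at most $2/\omega$ on $\mathcal F_D(w)$.

Let $C$ be the constant of Proposition C.2 for this profile. Fix $\eta>0$ with $\eta\le1/(16C)$ and $\eta^2<1/(2560C)$, and let $\omega_0=4/\eta^2$.

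Suppose that the method uses at most $2^{\eta\sqrt{\omega D}}$ points. By (2) it has level $\alpha=\lfloor\eta\sqrt{\omega D}\rfloor$. Then $H\le2\eta\sqrt\omega$ and $\alpha\ge\eta\omega/2$. So $x=4C\eta^2\omega$ satisfies $x\ge1$, $x\ge CH^2$ and $2x\le\alpha$. By Theorem 3.2 and Proposition C.2, the error is at least
$$\frac1{40}\sum_{x\le j\le2x}j^{-2}\ge\frac1{320x}>\frac2\omega .$$
This contradiction proves (ii). ∎

## E Proof of Theorem 4.4

For fixed $j\ge0$, the Meixner polynomials $M_k$ are defined by
$$\sum_k\binom{j+k}k\rho^kM_k(r)\,u^k=\frac{(1-u)^r}{(1-\rho u)^{r+j+1}}. \tag{E1}$$
They have degree $k$ and satisfy $M_k(0)=1$. They are orthogonal for the weight $\binom{j+r}r\rho^r$ on the integers $r\ge0$, with squared norms $1/\pi_{j,k}$, where $\pi_{j,k}=\binom{j+k}k\rho^k(1-\rho)^{j+1}$ [25]. Note that $\sum_k\pi_{j,k}=1$.

**(i)** As $D\to\infty$, each $e_j(d)$ increases to the value of (7) with an infinite sum. This holds because the Gram matrices converge to a positive definite limit.

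In the infinite problem, the projection of $\delta_{r0}$ onto polynomials of degree at most $\alpha-j$ is
$$p_j=\sum_{k\le\alpha-j}\pi_{j,k}M_k .$$
Its objective value is $\rho^j\sum_{k>\alpha-j}\pi_{j,k}$. For the moment, treat $j=0$ in the same way, with $w_0=1$. Grouping terms by $m=j+k$, the total is
$$\sum_{m>\alpha}\rho^m\sum_{j=0}^m\binom mj(1-\rho)^{j+1}=(1-\rho)\sum_{m>\alpha}(2\rho-\rho^2)^m=\frac{(2\rho-\rho^2)^{\alpha+1}}{1-\rho}. \tag{E2}$$

Now impose $p(0)=1$ for $j=0$. The minimum of $\sum_{r\ge0}\rho^rp(r)^2$ is then $1/\sum_{k\le\alpha}\pi_{0,k}=1/(1-\rho^{\alpha+1})$. So the term $j=0$ changes from $\rho^{\alpha+1}$ to $\rho^{\alpha+1}/(1-\rho^{\alpha+1})$. The difference is the second term of (9), and Theorem 3.2 completes the proof.

**(ii)** Applying (3) to $f_S$ shows that $\sum_k\lambda_kf^{(k)}$ has the filter
$$p_j(r)=\sum_k\lambda_k\,[t^k]\,t^j(1-t)^r, \tag{E3}$$
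where $[t^k]$ extracts a coefficient. Substitute $t=(1-\rho)u/(1-\rho u)$, so that $1-t=(1-u)/(1-\rho u)$.

By (E1), the projection $p_j(r)$ from part (i) is the sum of the coefficients of $u^0,\dots,u^\alpha$ in $\frac{1-\rho}{1-\rho u}\,t^j(1-t)^r$. It therefore has the form (E3), with
$$\lambda_k=\sum_{m\le\alpha-k}\pi_{k,m}=\Pr\big[\mathrm{Bin}(\alpha+1,1-\rho)>k\big].$$
Since $f_\emptyset^2\le1$, equation (5) bounds the error by (E2).

**(iii)** For the plain expansion, (E3) gives $|p_j(r)|=\binom{r-1}{\alpha-j}$ for $r\ge1$ and $j\le\alpha$. Take $j=\lfloor\alpha/3\rfloor$, $r=2(\alpha-j)+1$ and $s=j+r\le D$. Then $s=5\alpha/3+O(1)$ and $j=s/5+O(1)$.

Choose $f$ with variance $\rho^s$ at order $s$. By (5) and Stirling's formula, the error is at least
$$\rho^s\binom sj\binom{r-1}{\alpha-j}^2\ \ge\ \frac{c'}\alpha\,\rho^s\binom sj4^{s-j}\ \ge\ c''\alpha^{-3/2}(5\rho)^s,$$
with absolute constants $c',c''>0$. ∎
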